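# A Short Proof of the Moment Bound for Best Policy Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the main theorem of Russo and Proutiere's *Model-Free Active Exploration in Reinforcement Learning*, which bounds the characteristic time of best policy identification in terms of the gaps and the moments of the optimal value function. The known proof iterates a Hellinger inequality and sums an infinite nested radical. We give a half-page proof that uses Pinsker's inequality once and the Cauchy–Schwarz inequality once, and that halves the bound. The theorem requires that confusing models create no new transitions. This condition is used in the original appendix but is missing from the original statement, and we show that the statement is false without it. For unrestricted confusing models, we prove that one additional term repairs the bound, and that the variance is then the only moment needed.

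## 1 Introduction

The number of samples needed to identify a near-optimal policy in a Markov decision process (MDP) is governed by a characteristic time $T_\varepsilon(\omega)$, where $\omega$ gives the frequency with which each state-action pair is sampled. This time is the value of a non-convex problem, so algorithms minimize an explicit upper bound instead [1, 2]. Russo and Proutiere [7] proposed a bound $U(\omega)$ involving only the sub-optimality gaps and the moments of order $2^k$ of the next-state value. Both can be learned without a model, and their algorithm MF-BPI is built on this bound.

Their proof decomposes the set of confusing MDPs, splits each gap into three parts, and optimizes over the split. The transition terms are controlled by an infinite recursion over all the moments, which is summed using Herschfeld's theorem on nested radicals. We observe that the supremum of the normalized moments is just the largest deviation of the value on the support of the transition. The Bellman target therefore lies in an interval of known length, and Pinsker's inequality applies to it directly.

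This observation also exposes a discrepancy. The main text of [7] requires a confusing MDP $\psi$ to satisfy $\phi\ll\psi$, where $\phi$ is the true MDP. The proof works with $\psi\ll\phi$ (see the proof of Proposition C.3 and Lemmas C.10–C.11 there). We settle the theorem under both conventions.

The paper makes three contributions: (1) under the convention of the original proof, we give a short proof of the full theorem, with a constant smaller by a factor of two; (2) under the convention of the main text, we show that the theorem fails by an arbitrarily large factor, and the same example answers negatively the question, left open in [7], of whether the variance-only expression $U_1$ is an upper bound; (3) under that convention we prove a corrected bound, which recovers the original inequality unless some sub-optimal pair is sampled very rarely.

## 2 Related Work

We first discuss bounds on the characteristic time, and then the inequalities behind them.

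**Relaxations of the characteristic time.** Al Marjani and Proutiere [1] gave an explicit bound in terms of gaps, variances and spans, later used under navigation constraints [2]. The moment bound of [7] refines their argument, and we know of no other proof of it. Related relaxations exist for multiple rewards [8]. Our first step condenses the perturbation argument of [1, 7]. The idea of keeping reward and transition errors together in one Bellman residual appears in Taupin, Jedra and Proutiere [9]. Their bound, for linear MDPs, involves the minimum gap and the worst-case range $1/(1-\gamma)$ of the values. We apply that idea pair by pair, with the local range.

**Comparing means through divergences.** Inequalities that bound a difference of means by a standard deviation times the Hellinger distance, plus a second-order term, are known; see [11, Lemma 1] and the related [1, Lemma 4]. We prove and use one for the corrected bound only. Our counterexample exploits a phenomenon familiar from [4, 5]: the cheapest way, in KL divergence, to raise a mean may be to place mass outside the support. Transition probabilities of order $1-\gamma$ are standard in hard instances [3].

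## 3 Preliminaries

**Markov Decision Process.** Let $\phi$ be an MDP with finite state space $S$, finite action space $A$ with $|A|\ge2$, and discount factor $\gamma\in[0,1)$. A pair $z=(s,a)$ has next-state law $P_z$ and reward law $q_z$ on $[0,1]$, with mean $r(z)$. We write $P_zf=\sum_xP_z(x)f(x)$. Let $\pi^\star$ be a deterministic optimal policy, with value functions $V$ and $Q$, and set

$$Z=\{(s,a):a\ne\pi^\star(s)\},\qquad Z^\star=\{(s,\pi^\star(s)):s\in S\},\qquad \kappa=\frac{1+\gamma}{1-\gamma}.$$

The gaps are $\Delta(s,a)=V(s)-Q(s,a)$, and $\Delta_{\min}=\min_{z\in Z}\Delta(z)$.

**Moments and deviations.** For integers $k\ge1$, define

$$m_k(z)=\Big(P_z\big[(V-P_zV)^{2^k}\big]\Big)^{2^{-k}},\qquad D(z)=\max_{x:\,P_z(x)>0}|V(x)-P_zV|,$$

and let $\mathrm{MD}(z)=\max_{x\in S}|V(x)-P_zV|$. Thus $m_1(z)^2$ is the variance of the next-state value, and $m_k(s,a)^2$ is the quantity $M^k_{sa}[V^\star]^{2^{1-k}}$ of [7]. If $p$ is the smallest positive transition probability of $\phi$, then

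$$p^{2^{-k}}D(z)\le m_k(z)\le D(z).\tag{1}$$

The lower bound keeps only a state attaining $D(z)$. Hence $\sup_km_k(z)=\lim_km_k(z)=D(z)$, and we write $m_\infty=D$.

**Confusing models and characteristic times.** Let $\psi$ be another MDP with the same $S,A,\gamma$, with transition laws $P'_z$ and reward laws $q'_z$ on $[0,1]$ of means $r'(z)$. We write $\phi\ll\psi$ if $P_z\ll P'_z$ and $q_z\ll q'_z$ for all $z$, and put

$$\mathrm{KL}_{\phi|\psi}(z)=\mathrm{KL}(q_z,q'_z)+\mathrm{KL}(P_z,P'_z)=\mathrm{KL}(q_z\otimes P_z,\;q'_z\otimes P'_z).$$

Let $\Pi^\star_\varepsilon(\cdot)$ be the set of stationary policies whose value is within $\varepsilon$ of the optimum at every state. The two conventions correspond to the sets

$$\mathrm{Alt}_\varepsilon=\{\psi:\phi\ll\psi,\ \Pi^\star_\varepsilon(\phi)\cap\Pi^\star_\varepsilon(\psi)=\emptyset\},\qquad \mathrm{Alt}^\circ_\varepsilon=\{\psi\in\mathrm{Alt}_\varepsilon:P'_z\ll P_z\text{ for all }z\}.$$

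An allocation $\omega$ is a probability vector on $S\times A$. Its characteristic time is given by

$$T_\varepsilon(\omega)^{-1}=\inf_{\psi\in\mathrm{Alt}_\varepsilon}I(\psi),\qquad I(\psi)=\sum_{z\in S\times A}\omega(z)\,\mathrm{KL}_{\phi|\psi}(z).$$

We define $T^\circ_\varepsilon(\omega)$ in the same way from $\mathrm{Alt}^\circ_\varepsilon$. The two times coincide when every $P_z$ has full support.

## 4 Towards Elementary Bounds on the Characteristic Time

We begin with the main theorem, then show that its hypothesis on supports is needed, and finally treat unrestricted confusing models. All proofs are in Appendix A.

### 4.1 Upper bounds on $T^\circ_\varepsilon(\omega)$

Given orders $k(z)\in\{1,2,\dots,\infty\}$, let

$$U_k(\omega)=\max_{z\in Z}\frac1{\Delta(z)^2}\left(\frac{2+8\varphi^2m_{k(z)}(z)^2}{\omega(z)}+\kappa^2\max_{y\in Z^\star}\frac{\max\big(4,\,16\gamma^2\varphi^2m_{k(y)}(y)^2\big)}{\omega(y)}\right),$$

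where $\varphi$ is the golden ratio. The bound $U$ of [7] uses the supremum of the normalized moments at each pair, so $U=U_\infty$. The variance-only expression $U_1\le U$ corresponds to $k\equiv1$.

**Theorem 4.1** ([7, Theorems 4.2 and C.4], with the condition on supports made explicit). *Let $\phi$ be communicating and $\varepsilon\ge0$. Then $T^\circ_\varepsilon(\omega)\le U(\omega)$ for all $\omega$. Moreover, there are finite orders $k(z)$ such that $T^\circ_\varepsilon(\omega)\le U_k(\omega)$ for all $\omega$.*

We prove the following stronger statement, for any $\phi$.

**Theorem 4.2.** *Let $c(z)=\frac12(1+2\gamma D(z))^2$. For all $\varepsilon\ge0$ and all $\omega$,*

$$T^\circ_\varepsilon(\omega)\le W(\omega):=\max_{z\in Z}\frac1{\Delta(z)^2}\left(\frac{c(z)}{\omega(z)}+\kappa^2\max_{y\in Z^\star}\frac{c(y)}{\omega(y)}\right).$$

*Furthermore, $W\le\frac12U_k$ whenever $\varphi\,m_{k(z)}(z)\ge D(z)$ for all $z$.*

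By (1), the last condition holds for $k\equiv\infty$, and for every finite $k$ with $2^k\ge\log(1/p)/\log\varphi$. Both parts of Theorem 4.1 follow, with explicit orders. The golden ratio plays no special role: it can be replaced by $1$ in $U$, and by any number greater than $1$ in the statement with finite orders.

The proof has three steps. In a confusing MDP, the Bellman residuals at two pairs must together overcome a gap. Pinsker's inequality bounds each residual in terms of the divergence at its pair. The Cauchy–Schwarz inequality then brings in $\omega$.

### 4.2 Example on two-state MDPs

Two questions remain. Can $T^\circ_\varepsilon$ be replaced by $T_\varepsilon$, as in the main text of [7]? Can one order, such as $k=1$, serve for all MDPs? Both answers are negative, even after optimizing the allocation.

**Proposition 4.3.** *Fix $\varepsilon\ge0$, $K>0$ and an integer $k\ge1$. Each of the following holds for some communicating two-state MDP with a unique optimal policy:*

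*(i) $\inf_\omega T_\varepsilon(\omega)>K\inf_\omega U(\omega)$;*

*(ii) $\inf_\omega T^\circ_\varepsilon(\omega)>K\inf_\omega U_k(\omega)$.*

In the example, a sub-optimal action never, or almost never, leads to a valuable state. Its moments are then zero or small, yet many samples are needed to rule out a rare transition to that state.

The step of [7] that needs the condition on supports is Lemma C.8. It bounds the difference between the means of $f$ under two laws by a multiple of the supremum of the normalized moments of $f$ under the second law. That bound is zero when the second law is a point mass at a zero of $f$.

### 4.3 Upper bounds on $T_\varepsilon(\omega)$

The cost of ruling out rare transitions is captured by a single term, of first order in the inverse gap.

**Theorem 4.4.** *For all $\varepsilon\ge0$ and all $\omega$,*

$$T_\varepsilon(\omega)\le\frac12U_1(\omega)+2L(\omega),\qquad L(\omega):=\max_{z\in Z}\frac{\gamma\,\mathrm{MD}(z)}{\omega(z)\Delta(z)}.$$

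*In particular, $T_\varepsilon(\omega)\le U_1(\omega)\le U(\omega)$ whenever*

$$\min_{z\in Z}\omega(z)\ge\frac{(1-\gamma)\Delta_{\min}}4\,\min_{y\in Z^\star}\omega(y).\tag{2}$$

On the example behind Proposition 4.3(i), this bound is tight up to an absolute constant (see Appendix A.3).

## 5 Conclusions

The moment bound of Russo and Proutiere follows from Pinsker's inequality applied to the Bellman target, provided that confusing models create no new transitions. Without this proviso the bound is false in general. It becomes true after adding the term $2L$, or after restricting to allocations that satisfy (2). In both cases the variance can replace the higher moments.

# Appendix

### Appendix introduction

Section A.1 recalls two textbook facts, and Section A.2 contains the whole proof of the main theorem. Sections A.3 and A.4 prove the counterexample and the corrected bound.

### Limitations

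Our results concern characteristic times only. They neither prove nor disprove a sample complexity guarantee for MF-BPI. The term $L$ involves the span $\mathrm{MD}$, which [7] sought to avoid estimating, although condition (2) does not.

## A Proofs

### A.1 Preliminaries

We rely on the following standard results.

* **Bellman's criterion** [6, Chapter 6]. A policy $\pi$ that satisfies $Q^\pi(s,a)\le V^\pi(s)$ for all $(s,a)$ is optimal.
* **Pinsker's inequality** [10, Lemma 2.5]. The total variation distance between $\mu$ and $\nu$ is at most $\sqrt{\mathrm{KL}(\mu,\nu)/2}$. Hence, if $X$ lies in the same interval of length $\ell$ almost surely under both laws, then $(\mathbb E_\nu X-\mathbb E_\mu X)^2\le\frac{\ell^2}2\mathrm{KL}(\mu,\nu)$.

If $\omega$ has a zero entry, or if the optimal policy is not unique (so that $\Delta_{\min}=0$), then $W$ and all the $U_k$ are infinite. In proving the upper bounds we may therefore assume that $\omega>0$ and $\Delta_{\min}>0$.

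### A.2 The moment bound

*Proof of Theorem 4.2.* Fix $\psi\in\mathrm{Alt}^\circ_\varepsilon$, and let $V',Q'$ be the value functions of $\pi^\star$ in $\psi$. For each pair $w$, define the residual

$$e(w)=\big(r'(w)+\gamma P'_wV\big)-\big(r(w)+\gamma P_wV\big).$$

**Step 1: two residuals overcome a gap.** Let $d=\|V'-V\|_\infty$ be attained at the state $x$, and put $y=(x,\pi^\star(x))$. For every pair $w$,

$$|Q'(w)-Q(w)|=|e(w)+\gamma P'_w(V'-V)|\le|e(w)|+\gamma d.$$

Taking $w=y$ gives $d\le|e(y)|/(1-\gamma)$. Since $\pi^\star\in\Pi^\star_\varepsilon(\phi)$, it is not optimal in $\psi$. By Bellman's criterion, $Q'(z)>V'(s)$ for some $z=(s,a)\in Z$. Therefore

$$\Delta(z)<\big(Q'(z)-Q(z)\big)+\big(V(s)-V'(s)\big)\le|e(z)|+(1+\gamma)d\le|e(z)|+\kappa|e(y)|.\tag{3}$$

**Step 2: Pinsker.** Let $R$ and $s'$ be the reward and next state observed at $w$. Then $e(w)$ is the difference between the means of $R+\gamma V(s')$ under $q'_w\otimes P'_w$ and $q_w\otimes P_w$. Under both laws, $R\in[0,1]$ and $|V(s')-P_wV|\le D(w)$, because $P'_w\ll P_w$. Pinsker's inequality with $\ell=1+2\gamma D(w)$ gives

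$$e(w)^2\le c(w)\,\mathrm{KL}_{\phi|\psi}(w).$$

**Step 3: Cauchy–Schwarz.** Substituting into (3),

$$\Delta(z)^2<\left(\frac{c(z)}{\omega(z)}+\kappa^2\frac{c(y)}{\omega(y)}\right)\Big(\omega(z)\mathrm{KL}_{\phi|\psi}(z)+\omega(y)\mathrm{KL}_{\phi|\psi}(y)\Big)\le\Delta(z)^2\,W(\omega)\,I(\psi),$$

where the last inequality uses $y\ne z$. Thus $I(\psi)>1/W(\omega)$ for every $\psi\in\mathrm{Alt}^\circ_\varepsilon$, and so $T^\circ_\varepsilon(\omega)\le W(\omega)$.

Finally, if $D\le\varphi m_k$ at a pair, then at that pair

$$2c=(1+2\gamma D)^2\le2+8\gamma^2\varphi^2m_k^2.$$

This is at most both $2+8\varphi^2m_k^2$ and $\max(4,16\gamma^2\varphi^2m_k^2)$. Hence $2W\le U_k$. ∎

### A.3 The two-state example

*Proof of Proposition 4.3.* Choose an integer $n$ with $n-2>68K$ and $n+1>15\varepsilon$. Let $\gamma=n/(n+1)$, $S=\{0,1\}$ and $A=\{0,1,\dots,N\}$. Rewards are deterministic, equal to $1$ at the pair $(1,0)$ and to $0$ elsewhere. For a parameter $\rho\in[0,\frac12]$, the probabilities of moving to state $1$ are

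$$P_{(0,0)}(1)=\frac1n,\qquad P_{(0,a)}(1)=\frac\rho n,\qquad P_{(1,0)}(1)=1,\qquad P_{(1,a)}(1)=0\qquad(a\ge1).$$

This MDP is communicating. If a stationary policy $\pi$ leaves state $0$ with probability $\theta/n$ per step, its Bellman equation at state $0$ gives

$$V^\pi(0)=\frac{\theta}{1+\theta}V^\pi(1).\tag{4}$$

Also $V^\pi(1)\le n+1$, with equality exactly when $\pi$ always plays action $0$ in state $1$. The unique optimal policy therefore plays action $0$ in both states, and

$$V(1)=n+1,\qquad V(0)=\frac{n+1}2,\qquad\Delta(0,a)=\frac{1-\rho}2,\qquad\Delta(1,a)=1+\frac n2\qquad(a\ge1).$$

**The characteristic time is large.** Given $\omega$, pick $a\ge1$ with $\omega(0,a)\le1/N$. Let $\psi$ differ from $\phi$ only in that $P'_{(0,a)}(1)=2/n$. Formula (4) also holds in $\psi$, where the optimal value of state $0$ is $\frac23(n+1)$. Consider a policy that plays $a$ in state $0$ with probability $t$.

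* If $t\ge\frac12$, then $\theta\le\frac34$ in $\phi$. The policy loses at least $(\frac12-\frac37)(n+1)>\varepsilon$ at state $0$ of $\phi$.
* If $t\le\frac12$, then $\theta\le\frac32$ in $\psi$. The policy loses at least $(\frac23-\frac35)(n+1)>\varepsilon$ at state $0$ of $\psi$.

Hence $\psi\in\mathrm{Alt}_\varepsilon$, and $\psi\in\mathrm{Alt}^\circ_\varepsilon$ if $\rho>0$. Moreover,

$$\mathrm{KL}_{\phi|\psi}(0,a)=\frac\rho n\log\frac\rho2+\Big(1-\frac\rho n\Big)\log\frac{n-\rho}{n-2}\le\log\frac n{n-2}\le\frac2{n-2}.$$

So $T_\varepsilon(\omega)\ge N(n-2)/2>34KN$ for every $\omega$. The same holds for $T^\circ_\varepsilon(\omega)$ if $\rho>0$.

**The moment bounds are small.** Let $\bar\omega(s,0)=\frac14$ and $\bar\omega(s,a)=\frac1{4N}$ for $a\ge1$. When $\rho=0$, every $z\in Z$ has $D(z)=0$ and $\Delta(z)\ge\frac12$. Thus $U(\bar\omega)\le32N+b_n$, where $b_n$ bounds the term involving $Z^\star$ and depends only on $n$. Taking $N\ge b_n$ gives $U(\bar\omega)\le33N$, which proves (i).

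For fixed finite $k$, the quantity $U_k(\bar\omega)$ is continuous in $\rho$, and at $\rho=0$ it is at most $U(\bar\omega)\le33N$. It is therefore at most $34N$ for some $\rho>0$, which proves (ii). ∎

At $\rho=0$ we have $L(\bar\omega)=4nN$. Theorem 4.4 then gives $T_\varepsilon(\bar\omega)\le(8n+17)N$, which matches the lower bound $N(n-2)/2$ up to an absolute constant.

### A.4 Unrestricted confusing models

*Proof of Theorem 4.4.* Fix $\psi\in\mathrm{Alt}_\varepsilon$ and write $I=I(\psi)$. Step 1 of Section A.2 did not use the condition on supports, so (3) holds for some $z\in Z$ and $y\in Z^\star$.

**Bounding the residuals.** For a pair $w$, let $u=\sqrt{P'_w}-\sqrt{P_w}\in\mathbb R^S$. The inequality $-\log t\ge1-t$ gives

$$\mathrm{KL}(P_w,P'_w)\ge2-2\sum_x\sqrt{P_w(x)P'_w(x)}=\|u\|_2^2.$$

Entrywise, $P'_w-P_w=2u\sqrt{P_w}+u^2$. Summing this identity against $V-P_wV$ and using Cauchy–Schwarz,

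$$|(P'_w-P_w)V|\le2m_1(w)\|u\|_2+\mathrm{MD}(w)\|u\|_2^2.$$

By Pinsker's inequality, $|r'(w)-r(w)|\le\sqrt{\mathrm{KL}(q_w,q'_w)/2}$. Combining the two square-root terms by Cauchy–Schwarz, with $v(w)=\frac12+4\gamma^2m_1(w)^2$, we get

$$|e(w)|\le\sqrt{v(w)\,\mathrm{KL}_{\phi|\psi}(w)}+\gamma\,\mathrm{MD}(w)\,\mathrm{KL}_{\phi|\psi}(w).$$

As in Step 3, inequality (3) now yields $\Delta(z)<\sqrt{\alpha I}+\beta I$, where

$$\alpha=\frac{v(z)}{\omega(z)}+\kappa^2\frac{v(y)}{\omega(y)},\qquad\beta=\gamma\max\left(\frac{\mathrm{MD}(z)}{\omega(z)},\,\frac{\kappa\,\mathrm{MD}(y)}{\omega(y)}\right).$$

Since $\sqrt{\alpha I}\le\frac{\Delta(z)}2+\frac{\alpha I}{2\Delta(z)}$, it follows that

$$\frac1I<\frac\alpha{\Delta(z)^2}+\frac{2\beta}{\Delta(z)}.\tag{5}$$

**Comparing with $U_1$.** As $\varphi^2\ge2$, the number $4v=2+16\gamma^2m_1^2$ is at most both $2+8\varphi^2m_1^2$ and $\max(4,16\gamma^2\varphi^2m_1^2)$. The first term of (5) is thus at most $U_1(\omega)/4$.

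For the second term we use $\Delta_{\min}\le1$, a fact noted in [1]. Indeed, if $s$ minimizes $V$, then $Q(s,a)\ge\gamma V(s)$, so $\Delta(s,a)\le(1-\gamma)V(s)\le1$ for every $a$. Let $\omega_\star=\min_{w\in Z^\star}\omega(w)$. Evaluating the maximum that defines $U_1$ at a pair of smallest gap shows that

$$G:=\frac{\kappa^2}{\omega_\star\Delta_{\min}^2}\le\frac{U_1(\omega)}4.$$

Since $\mathrm{MD}\le1/(1-\gamma)$, we have $2\gamma\,\mathrm{MD}(y)\le\kappa$, and therefore

$$\frac{2\gamma\kappa\,\mathrm{MD}(y)}{\omega(y)\Delta(z)}\le\frac{\kappa^2}{\omega_\star\Delta_{\min}}\le G.$$

The second term of (5) is thus at most $2L(\omega)+U_1(\omega)/4$. Hence $1/I<\frac12U_1(\omega)+2L(\omega)$ for every $\psi\in\mathrm{Alt}_\varepsilon$, which proves the first claim.

Finally, under (2), using $4\gamma\le(1+\gamma)^2$,

$$L(\omega)\le\frac{4\gamma}{(1-\gamma)^2\,\omega_\star\Delta_{\min}^2}\le G\le\frac{U_1(\omega)}4,$$

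and so $T_\varepsilon(\omega)\le U_1(\omega)$. ∎
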